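\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Delocalized Sensitivities and the Limits of\\ Decentralized Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed schemes for differentiating through an optimization problem rely on sensitivities that decay with distance in the network. The known decay theorems require uniform conditioning, which is not guaranteed for linear programs, and it is natural to hope that randomness in the data can take its place. In this work, we show that in general it cannot.
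First, on every bounded-degree expander we construct a linear program in which changing one parameter moves almost every subproblem as much as the one it belongs to. The subproblems have constant size, and every cost and right-hand side is an independent Gaussian whose variance does not depend on the size of the network.
Second, we prove that a subproblem cannot reliably estimate even its own sensitivity to its own parameter without inspecting a constant fraction of the network. This holds for every algorithm, even one that sees the exact primal-dual solution at the nodes it inspects. The solution itself can be approximated with no communication.
Finally, we show that in every sparse linear program with Gaussian data, expected sensitivities decay exponentially in the effective resistance, with no conditioning assumption. This rules out such behavior on time horizons, trees and planar networks.
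\end{abstract}

\section{Introduction}

Marginal emissions rates and the hypergradients used in planning and learning are derivatives of the solution of an optimization problem. When the problem consists of many subproblems coupled through a sparse network, one would like to compute these derivatives from local information. Fuentes Valenzuela, Brown and Pavone~\cite{DID} proposed a framework for doing so, on the premise that the structure which permits decentralized optimization also permits decentralized differentiation. Their guarantees depend on the singular values of local matrices, and they set linear programs (LPs) aside.

The dispatch models to which the framework is applied are nevertheless LPs, possibly with a negligible quadratic penalty~\cite{Degleris}. Some assumption is needed for such problems, since a chain of constraints $x_{t+1}=x_t$ carries a perturbation over any distance. But that example is fragile. If the variables are bounded and the right-hand sides are noisy, some variable soon reaches a bound and the perturbation stops. This raises a basic question: \emph{once the data are noisy, are the derivatives of a sparse LP local?} In this paper, we prove that the answer depends on the network, and that on expanders locality can fail completely.

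\subsection{Related Work}

\paragraph{Decentralized Differentiation}
Implicit differentiation of the optimality conditions~\cite{Amos} has been used to compute marginal emissions in dynamic power system models~\cite{LME}. In~\cite{DID}, the computation is split into local terms and a coupling system, and the coupling system is solved by an overlapping scheme adapted from~\cite{ShinOverlap}. A parallel reverse-mode version appears in~\cite{Degleris}. These works analyze particular algorithms. We prove a lower bound that applies to all of them.

\paragraph{Locality}
Decay of sensitivity is known for strongly convex network flow problems~\cite{RT}, and for graph-structured nonlinear programs under uniform second order and constraint qualification conditions~\cite{SAZ}. Random data offer a way to avoid such conditions, in the spirit of smoothed analysis~\cite{ST}. For example, Gamarnik, Goldberg and Weber~\cite{GGW} obtain correlation decay on arbitrary bounded-degree graphs for several discrete problems with random rewards. In the other direction, recent work proves sensitivity lower bounds for approximation algorithms on specially constructed combinatorial instances~\cite{FHY,YZ}, and anomalous response has been observed in isostatic mechanical networks~\cite{Moukarzel}. We are not aware of an earlier bounded-degree convex program whose sensitivities provably fail to decay under a fixed level of Gaussian noise on all costs and right-hand sides.

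\paragraph{Delocalization}
A column of the Jacobian of an LP is a null vector of a submatrix of the constraint matrix. Eigenvector delocalization is known for dense random matrices~\cite{RV} and random regular graphs~\cite{HY}. In our setting the graph is an arbitrary expander, and the submatrix is selected by the optimization. Our constraint matrices are Tanner codes over the reals, as in Guruswami, Lee and Wigderson~\cite{GLW}, who use expansion to pass from local to global spread. At bounded degree their bound loses a power of the dimension, and kernels of sparse random matrices do contain nearly sparse vectors~\cite{GMM}. We therefore work with the law of the particular null vector that the LP produces. For the decay estimate, we adapt the deformation method of McBryan and Spencer~\cite{MS}, in a form close to that of Sabot~\cite{Sabot}.

\subsection{Statement of Contributions and Organization}

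Our main results are that the Jacobian of a sparse LP with random data can be spread evenly over the whole network (Theorem~\ref{th:deloc}), and that no algorithm can then compute even its diagonal blocks from a small part of the network (Theorem~\ref{th:lower}). Both hold on every bounded-degree expander. We complement them with a decay estimate that holds for every sparse constraint matrix (Theorem~\ref{th:res}).

Section~\ref{sec:setup} states the problem and derives the law of its solution. Section~\ref{sec:exp} presents the results on expanders, and Section~\ref{sec:res} the decay estimate. Section~\ref{sec:me} draws the consequences for marginal emissions, and Section~\ref{sec:concl} lists what remains open. The theorems and lemmas are proved in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\delta_k$ for the $k$th coordinate vector. For a matrix $A$, $A_k$ is its $k$th column and $A_{IJ}$ is the submatrix with rows $I$ and columns $J$. For a square matrix $M$ we put $M_F=M_{FF}$, with $\det M_\emptyset=1$. The map $\clip$ projects each coordinate onto $[-1,1]$.

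\section{Differentiating Linear Programs with Random Data}\label{sec:setup}

In this section, we define the class of problems and give the two facts about their solutions on which all the proofs rest.

\subsection{Problem Statement}

\begin{problem}[Constraint-coupled LP]\label{pb}
Given $A\in\R^{m\times N}$, $b\in\R^m$, $c\in\R^N$ and capacities $\theta\in\R^N$,
\[
\min_x\ c^Tx+\|Ax-b\|_1\quad\text{s.t.}\quad |x_k|\le\theta_k,\quad k=1,\dots,N .
\]
\end{problem}

The coupling constraints $Ax=b$ may be violated at unit price, as with unserved load in a dispatch model. The problem is therefore always feasible. We evaluate all derivatives at $\theta=(1,\dots,1)$. Throughout, $j$ indexes constraints, $k$ and $l$ index variables, and $i$ indexes either.

\begin{assumption}[Gaussian data]\label{A1}
The entries of $b$ and $c$ are independent Gaussians, with arbitrary means and with standard deviations at least $\sigma$, where $0<\sigma\le1$.
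\end{assumption}

\subsection{The Law of the Solution}

The primal-dual solutions $z=(x,p)$ are the saddle points of $c^Tx+p^T(Ax-b)$ on $[-1,1]^{N+m}$. Define
\[
w=-\begin{bmatrix}c\\ b\end{bmatrix},\qquad
M=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\qquad
\Phi(y)=M\clip(y)+y-\clip(y).
\]
Here $\Phi$ is Robinson's normal map~\cite{Robinson}, and the optimality conditions read $\Phi(y)=w$, $z=\clip(y)$. The \emph{free set} of $y$ is $F(y)=\{i:|y_i|<1\}$. We write it as $I\cup J$, where $I$ is a set of constraints and $J$ is a set of variables. Note that $\det M_F=(\det A_{IJ})^2$ if $|I|=|J|$, and $\det M_F=0$ otherwise. Let $\rho=\prod_i\rho_i$ be the density of $w$.

\begin{lemma}\label{lem:law}
Under Assumption~\ref{A1}, the equation $\Phi(y)=w$ almost surely has a unique solution, whose density is
\begin{equation}\label{eq:law}
\det (M_{F(y)})\,\rho(\Phi(y)).
\end{equation}
Almost surely, the Jacobian $G=\partial x^\star/\partial b$ exists and equals $A_{IJ}^{-1}$ padded with zeros, and
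\begin{equation}\label{eq:vk}
\frac{\partial x^\star}{\partial\theta_k}=x_k^\star\,v^k,\qquad v^k:=\delta_k-GA_k,\qquad k\notin J .
\end{equation}
\end{lemma}

Thus $I$ consists of the binding constraints and $J$ of the basic variables. The vector $v^k$ is the unique vector that is supported on $J\cup\{k\}$, equals $1$ at $k$, and is annihilated by the rows in $I$. Put
\[
W(F)=\int_{F(y)=F}\rho(\Phi(y))\,dy,\qquad \kappa=\frac{\sqrt{2/\pi}}{\sigma}.
\]
The next result is an analogue of Wegner's estimate for random operators~\cite{Wegner}.

\begin{lemma}\label{lem:wegner}
Under Assumption~\ref{A1}, for every matrix $A$ and every index set $S$,
\begin{equation}\label{eq:wegner}
\sum_{F\supseteq S}\det(M_{F\setminus S})\,W(F)\le\kappa^{|S|}.
\end{equation}
Moreover, if $b_j$ has unit variance, then $\PP\big(0<|(Ax^\star-b)_j|\le t\big)\le t$ for all $t>0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:law}.

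\section{Delocalization on Expander Networks}\label{sec:exp}

In this section, we place an LP on a given network and show that its derivatives depend on all of that network.

\subsection{A Random Problem on a Given Network}\label{sec:model}

Let $H=(V,E)$ be a simple graph with $\nu\ge2$ nodes. We call $H$ a \emph{$(d,h)$-expander}, where $h>0$, if its degrees are at most $d$ and every set $U$ of at most $\nu/2$ nodes is joined to its complement by at least $h|U|$ edges.

Each edge $e$ carries a subproblem with $D$ variables $x_e$, and each node carries $s$ coupling constraints. Thus $N=D|E|$ and $m=s\nu$. We write $e(k)$ for the edge that carries variable $k$, and $N_u$ for the set of variables on the edges at node $u$. The data are drawn independently as follows:
\begin{itemize}
\item each row of $A$ at node $u$ is a uniformly distributed unit vector supported on $N_u$;
\item each $b_j$ is a standard Gaussian;
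\item each $c_k$ is a centered Gaussian with standard deviation $\sigma=D^{-2/5}$.
\end{itemize}
Finally, let $k$ be a uniformly chosen variable, and let
\[
X=\partial x^\star/\partial\theta_k=(X_e)_{e\in E}
\]
be the response of all subproblems to its capacity. Probabilities in this section refer to the joint law of $(A,b,c,k)$.

\subsection{Theoretical Guarantees}

\begin{theorem}[Delocalization]\label{th:deloc}
Fix $d$, $h$ and $\varepsilon>0$. If $s\ge s_0(d,h,\varepsilon)$ and $D\ge D_0(d,h,\varepsilon,s)$, then on every $(d,h)$-expander the following hold with probability at least $1-\varepsilon$:
\begin{enumerate}
\item[(a)] $x_k^\star=-\sign c_k$;
\item[(b)] $\|X_{e(k)}\|\ge1$, and
\begin{equation}\label{eq:main}
\frac1{|E|}\sum_{e\in E}\left|\frac{\|X_e\|^2}{\|X_{e(k)}\|^2}-1\right|\le\varepsilon .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:deloc}. The sizes $s,D$ and the noise level $\sigma$ do not depend on $\nu$. By (a), a typical subproblem finds almost all of its optimal variables without communicating. By (b), a change in one of its capacities moves almost every other subproblem, however distant, as much as it moves the subproblem itself. This is much stronger than poor conditioning, which a single bad spot in the network could cause.

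Theorem~\ref{th:deloc} rules out truncating the Jacobian to a neighborhood. One might still hope to compute the \emph{nearby} entries locally by some other method. To exclude this, consider any algorithm that is given $A$ and $k$ and then inspects nodes one at a time, adaptively and with unlimited computation. Inspecting $u$ reveals $(b_j,p_j^\star)$ for the constraints at $u$, and $(c_l,x_l^\star)$ for $l\in N_u$. As in~\cite{DID}, the problem has thus already been solved, and only the differentiation remains.

\begin{theorem}[No local differentiation]\label{th:lower}
Fix $d$ and $h$. If $s\ge s_0(d,h)$ and $D\ge D_0(d,h,s)$, then on every $(d,h)$-expander, the output $\hat X$ of any randomized algorithm that inspects at most $\nu/(200d)$ nodes satisfies
\[
\PP\Big(\|\hat X-X_{e(k)}\|>\tfrac1{25}\|X_{e(k)}\|\Big)\ge\tfrac1{10}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. In particular, a message-passing scheme on $H$ needs $\log_d\nu-O(1)$ rounds, whatever the size of its messages. This is the order of the diameter of $H$, so collecting the entire problem at one node is optimal in rounds up to a constant factor.

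\textbf{\textit{Remark}:} Fix data as in Lemma~\ref{lem:law} and add $\tau(\|x\|^2+\|Ax-b\|^2)$ to the objective. For small $\tau$, the multipliers change only slightly, so strict complementarity preserves $I$, $J$, $x^\star$ and the derivative~\eqref{eq:vk}. Theorem~\ref{th:deloc} therefore also holds for strictly convex regularizations, with a weight $\tau$ that depends on the network. There is no conflict with~\cite{DID,SAZ}, whose decay rates deteriorate with the conditioning.

\subsection{Outline of the Argument}

The proof has three steps.

First, we free the variable $k$ and forget which variable was freed. This leaves a set of constraints $I$, a set of variables $K=J\cup\{k\}$, and a null vector $v$ of $A_{IK}$. The entries of $v$ are the maximal minors of $A_{IK}$, and the law~\eqref{eq:law} weights a basis by its squared determinant. It follows that the forgotten variable is distributed almost exactly in proportion to $v_k^2$.

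Second, we rotate the rows at one node $u$ while keeping the solution fixed. This barely changes the likelihood of the data. It shows that the restriction of $v$ to $N_u$ points in a uniformly random direction within an $(s+1)$-dimensional subspace, which is determined by the rest of the network.

Third, we must exclude that this subspace favors some edges at $u$. If it did, then by the first step the forgotten variable would favor the same edges. This is impossible, because that variable was chosen uniformly and affects only one dimension of the subspace. Hence $v$ has nearly the same norm on all edges at a typical node, and expansion makes this global.

For Theorem~\ref{th:lower}, we return to an optimal basis in two independent ways. This produces two typical instances whose solutions differ in only two variables, but whose Jacobians differ throughout the network.

\section{Decay of Sensitivity in Effective Resistance}\label{sec:res}

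We now show that the behavior above requires a well-connected network. Let $\G$ be the bipartite graph that joins constraint $j$ to variable $k$ when $A_{jk}\ne0$. Let $R(j,k)$ be the effective resistance between them when each edge of $\G$ is a unit resistor~\cite{LP}.

\begin{theorem}\label{th:res}
Suppose that Assumption~\ref{A1} holds, that $|A_{jk}|\le1$, and that $\G$ has degrees at most $\Delta$. Then, for all $j$ and $k$,
\[
\E\left|\frac{\partial x_k^\star}{\partial b_j}\right|\le\frac1\sigma\exp\left(-\frac{\sigma^2R(j,k)}{16\Delta}\right).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:res}. The bound involves no singular values and no constraint qualification. By~\eqref{eq:vk}, it also controls derivatives with respect to capacities.

Consider any such LP with the block structure of Section~\ref{sec:model}. Shorting each block shows that resistances in $\G$ are at least a constant times those in $H$, up to an additive constant. Sensitivities therefore decay exponentially with distance on paths and trees, and at least as a power of the distance on the square grid. Local limits of bounded-degree planar graphs are recurrent~\cite{BS}, so on large planar networks the resistance between two random nodes tends to infinity in probability. For fixed $d,s,D,\sigma$, the expected fraction of pairs with sensitivity above any fixed threshold then tends to zero. Conclusion (b) of Theorem~\ref{th:deloc} is thus impossible on such networks, for every choice of $A$.

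\section{Consequences for Marginal Emissions}\label{sec:me}

Let $\gamma_l$ be the emissions rate of variable $l$, so that total emissions are $\gamma^Tx^\star$. The marginal emissions rates are $\lambda=G^T\gamma$. By~\eqref{eq:vk}, the emissions impact of expanding capacity $k\notin J$ is
\[
\gamma^TX=x_k^\star(\gamma_k-A_k^T\lambda).
\]
In the model of Section~\ref{sec:model}, it is thus determined by local data and by the marginal emissions rates at the two endpoints of $e(k)$.

\begin{corollary}\label{cor}
Fix $(A,b,c,k)$ satisfying conclusion (b) of Theorem~\ref{th:deloc}, and let the $\gamma_l$ be independent with unit variance. Then $\operatorname{Var}(\gamma^TX)\ge(1-\varepsilon)|E|$. Any estimator that knows $(A,b,c,k)$ and reads the emissions rates of at most a fraction $f$ of the subproblems has mean squared error at least $\frac{1-f-\varepsilon}{1+\varepsilon}\operatorname{Var}(\gamma^TX)$.
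\end{corollary}

\begin{proof}
By~\eqref{eq:main}, the variance $\sum_e\|X_e\|^2$ lies between $(1\pm\varepsilon)|E|\,\|X_{e(k)}\|^2$. Conditionally on what was read, the unread rates keep their law. They contribute a variance of at least $(1-f-\varepsilon)|E|\,\|X_{e(k)}\|^2$.
\end{proof}

On an expander, marginal emissions rates can therefore be of order $\sqrt\nu$ or larger although every individual rate is of order one, and nearby subproblems are no more informative than distant ones.

Coupling in time behaves differently. Suppose that the variables and constraints of an LP as in Theorem~\ref{th:res} are grouped into periods, that only consecutive periods are linked, and that each link consists of at most $B$ nonzero coefficients (one per storage unit, for instance). The links are disjoint cutsets. The Nash-Williams inequality~\cite{LP} gives $R(j,k)\ge\omega/B$ when $j$ and $k$ are $\omega$ periods apart, and hence
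\[
\E|\partial x_k^\star/\partial b_j|\le\sigma^{-1}\exp\big(-\sigma^2\omega/(16\Delta B)\big).
\]
This is consistent with the exponential decay in time reported in~\cite{DID}, and it requires no regularization.

\section{Conclusion}\label{sec:concl}

In this paper, we show that a sparse problem can be easy to solve approximately from local information and yet impossible to differentiate locally, even when all of its costs and right-hand sides are random. This occurs on every expander. It cannot occur on networks in which typical effective resistances diverge.

Our examples have random coefficients and large constant block sizes, and we do not claim that a particular power grid behaves like them. The results also leave open the networks that have bounded resistances but do not expand. The main case is the three-dimensional lattice, which models a large planar grid coupled over a long time horizon.

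\appendices

\section{Proofs of Lemmas~\ref{lem:law} and~\ref{lem:wegner}}\label{app:law}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
The saddle points form a nonempty convex set. A point $z$ is a saddle point if and only if $w-Mz$ lies in the normal cone of the cube at $z$, that is, if and only if $y=z+w-Mz$ satisfies $\clip(y)=z$. Hence $\Phi^{-1}(w)$ is an affine image of the set of saddle points, and is nonempty and convex.

The hyperplanes $y_i=\pm1$ cut space into finitely many open cells. On each cell, $\Phi$ is affine with determinant $\det M_F\ge0$. The images of the hyperplanes and of the cells with $\det M_F=0$ form a null set. For $w$ outside this set, $\Phi^{-1}(w)$ is finite and convex, hence a single point. A change of variables on each cell gives~\eqref{eq:law}.

At such a $w$, the matrix $A_{IJ}$ is invertible and strict complementarity holds. For nearby $(b,\theta)$, the unique solution is therefore given by $x_k=\theta_kx_k^\star$ for $k\notin J$ and $x_J=A_{IJ}^{-1}(b_I-A_{IJ^c}x_{J^c})$. Differentiating gives the remaining claims.
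\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wegner}]
Fix $y_S$. As a function of the other coordinates, $(\Phi_i)_{i\notin S}$ is a constant plus the normal map of the problem with the rows and columns in $S$ deleted. Lemma~\ref{lem:law}, applied to that problem with shifted means, gives
\[
\int\det(M_{F(y)\setminus S})\prod_{i\notin S}\rho_i(\Phi_i(y))\,dy_{S^c}=1 .
\]
Bound $\rho_i\le\kappa/2$ for $i\in S$ and integrate over $y_S\in(-1,1)^S$ to obtain~\eqref{eq:wegner}. For the second claim, note that $(Ax^\star-b)_j=y_j-\clip(y_j)$. Take $S=\{j\}$, bound $\rho_j\le1/2$, and integrate over $1<|y_j|\le1+t$.
\end{proof}

\section{Three Properties of the Random Problem}\label{app:prop}

In Appendices~\ref{app:prop}--\ref{app:lower} we work with the model of Section~\ref{sec:model}. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $D\to\infty$ with $d,s$ fixed, and are \emph{uniform in the network}. By Lemma~\ref{lem:law}, we may describe an instance by $(A,y)$ in place of $(A,b,c)$. We write $\PP$ for the law of $(A,y,k)$.

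\subsection{Most Nodes Are Regular}

Put $\eta=D^{-9/20}$, so that $\eta\log^2D=o(\sigma)$. Call a node $u$ \emph{regular} if:
\begin{enumerate}
\item[(R1)] all $s$ constraints at $u$ belong to $I$;
\item[(R2)] $|J\cap N_u|\le\log D$;
\item[(R3)] $|A_{jl}|\le\eta$ for all $l\in N_u$ and all $j$;
\item[(R4)] $|b_j|\le\log D$ for all constraints at $u$ and at its neighbors.
\end{enumerate}

\begin{lemma}\label{lem:reg}
With probability $1-o(1)$, both endpoints of $e(k)$ are regular, $k\notin J$, and $x_k^\star=-\sign c_k$.
\end{lemma}

\begin{proof}
After adding the constant $\|c\|_1$, the objective on the cube becomes
\[
\Psi(x)=\sum_l|c_l|\,|x_l+\sign c_l|+\|Ax-b\|_1 .
\]
We first show that $\E\Psi(x^\star)=o(\nu)$ by exhibiting a good feasible point.

Call $l$ \emph{flexible} if $|c_l|\le\sigma D^{-1/3}$. This has probability $q=\Theta(D^{-1/3})$. Set $\tilde x_l=-\sign c_l$ for the other variables, let $g=b-\sum_{l\text{ not flexible}}A_l\tilde x_l$, and set $\tilde x_l=A_l^Tg/q$ for flexible $l$. Then
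\[
(A\tilde x-b)_j=g_j\Big(\frac1q\sum_{l\text{ flexible}}A_{jl}^2-1\Big)+\frac1q\sum_{l\text{ flexible}}\ \sum_{j'\ne j}A_{jl}A_{j'l}\,g_{j'} .
\]
Given $A$ and the set of flexible variables, each $g_j$ has second moment at most $2$. Given $A$, the bracket has mean zero and variance at most $\sum_lA_{jl}^4/q$. The signs of the entries in the flexible columns are fair and independent, given $g$ and all absolute values, so the summands in the double sum are orthogonal. The rows are independent, $\E|A_{jl}|^r=O(D^{-r/2})$ for $r\le4$, and each column has $2s$ nonzero entries. Both terms therefore have second moment $O(1/(qD))=o(1)$.

The same orthogonality gives $\E\big[|A_{jl}|\,\tilde x_l^2\,;\ l\text{ flexible}\big]=O(q^{-1}D^{-3/2})$. Since $|\tilde x_l-\clip\tilde x_l|\le\tilde x_l^2$, clipping changes $(A\tilde x)_j$ by $O(q^{-1}D^{-1/2})=o(1)$ in mean. The first sum in $\Psi(\clip\tilde x)$ has mean at most $2\sigma D^{-1/3}qN=O(D^{-1/15}\nu)$. Hence $\E\Psi(x^\star)\le\E\Psi(\clip\tilde x)=o(\nu)$.

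Almost surely, each constraint outside $I$ has a nonzero residual. By Lemma~\ref{lem:wegner}, the expected number of such constraints is at most $s\nu t+o(\nu)/t$ for every $t>0$, and so it is $o(\nu)$. This handles (R1). Since $|J|=|I|\le s\nu$, at most $2s\nu/\log D$ nodes violate (R2). Conditions (R3) and (R4) hold at a given node with probability $1-o(1)$, by $\PP(|A_{jl}|>\eta)\le2e^{-D\eta^2/2}$ and the Gaussian tail bound. So the expected number of irregular nodes is $o(\nu)$. As the degrees are bounded, they meet $o(|E|)$ edges in expectation.

Finally, only $o(N)$ variables in expectation are basic or flexible. Any other variable with $x_l^\star\ne-\sign c_l$ contributes at least $2\sigma D^{-1/3}$ to $\Psi(x^\star)$. The expected number of these is $o(\nu D^{11/15})=o(N)$.
\end{proof}

\subsection{Forgetting the Perturbed Variable}

Suppose that $F(y)=I\cup K$, where $K$ is a set of $|I|+1$ variables. Define $v=v(A,y)\in\R^N$ by
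\begin{equation}\label{eq:cross}
v^T\xi=\det\begin{bmatrix}A_{IK}\\ \xi_K^T\end{bmatrix}\quad\text{for all }\xi\in\R^N .
\end{equation}
For all other $y$, put $v=0$. The vector $v$ is supported on $K$ and is annihilated by the rows in $I$. For every free variable $k$, we have $v_k^2=\det M_{F(y)\setminus\{k\}}$.

Let $\QQ$ be the probability law of $(A,y,k)$ that is proportional to
\begin{equation}\label{eq:Q}
\frac1{\kappa N}\,v_k^2\,\rho(\Phi(y))\ \PP(dA)\,dy .
\end{equation}
By~\eqref{eq:wegner} with $S=\{k\}$, the measure~\eqref{eq:Q} has total mass at most $1$. Define distributions on variables, edges and nodes by
\[
\mu_l=\frac{v_l^2}{\|v\|^2},\qquad \mu(e)=\sum_{e(l)=e}\mu_l,\qquad \mu(u)=\frac12\sum_{e\ni u}\mu(e).
\]
Under $\QQ$, \emph{the conditional law of $k$ given $(A,y)$ is $\mu$}.

For $k\in K$, let $y^{[k]}$ be obtained from $y$ by redrawing coordinate $k$ from the density
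\[
t\mapsto\rho_k\big((M\clip y)_k+t-\sign t\big),\qquad |t|>1 .
\]
This is a probability density, and it equals $\rho_k(\Phi_k(y^{[k]}))$ because $M_{kk}=0$. If $v_k\ne0$, then $(A,y^{[k]})$ is an instance with basic variables $J=K\setminus\{k\}$, and in that instance $v^k=v/v_k$.

\begin{lemma}\label{lem:Q}
The law of $(A,y^{[k]},k)$ under $\QQ$ is within $o(1)$ of $\PP$ in total variation.
\end{lemma}

\begin{proof}
Write $y'=y^{[k]}$. Under~\eqref{eq:Q}, the tuple $(A,y',k,y_k)$ has density
\[
(\kappa N)^{-1}\det(M_{F(y')})\,\rho(\Phi(y))\,\rho_k(\Phi_k(y'))\qquad\text{on }\{|y_k'|>1>|y_k|\}.
\]
Suppose that the endpoints of $e(k)$ are regular for $(A,y')$. Apart from coordinate $k$, the vectors $\Phi(y)$ and $\Phi(y')$ differ only at the $2s$ constraints that contain $k$, and there by at most $2\eta$. By (R4), this changes the product of the corresponding densities by a factor $1+o(1)$. Moreover, $|\Phi_k(y)|\le2s\eta=o(\sigma)$, so $\rho_k(\Phi_k(y))=(1-o(1))\kappa/2$. The displayed density is therefore at least
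\[
(1-o(1))\cdot\tfrac12\cdot N^{-1}\det(M_{F(y')})\,\rho(\Phi(y')).
\]
Integrating over $y_k\in(-1,1)$ gives $1-o(1)$ times the density of $\PP$. By Lemma~\ref{lem:reg}, this lower bound holds on a set of $\PP$-probability $1-o(1)$. Since~\eqref{eq:Q} has mass at most $1$, normalizing it preserves the lower bound. The claim follows.
\end{proof}

\subsection{Local Isotropy}

Let $v_u$ be the restriction of $v$ to $N_u$. Let $\cN_u$ be the space of vectors that are supported on $K$ and annihilated by all rows of $I$ \emph{other than those at $u$}. Let $\cL_u\subseteq\R^{N_u}$ be its image under restriction, and let $\ell_{u,l}$, $l\in N_u$, be the diagonal entries of the orthogonal projector onto $\cL_u$. None of these objects depends on the rows at $u$.

For an instance with free set $I\cup J$, define $\cN_u^\circ$, $\cL_u^\circ$ and $\ell^\circ_{u,l}$ in the same way, with $J$ in place of $K$. Since $A_{IJ}$ is invertible, $\sum_l\ell^\circ_{u,l}\le\dim\cN_u^\circ\le s$.

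Call $u$ \emph{full} if $v_u\ne0$ and all its constraints are in $I$. In that case $A_{IK}$ has full row rank, so $\dim\cN_u=s+1$. A vector of $\cN_u$ that vanishes on $N_u$ is annihilated by all rows in $I$. It is then a multiple of $v$, and hence zero. So restriction is injective, and $\dim\cL_u=s+1$. For any $k$ with $v_k\ne0$, the space $\cL_u^\circ$ of the instance $y^{[k]}$ is then a hyperplane in $\cL_u$. Consequently,
\begin{equation}\label{eq:lev}
\ell^\circ_{u,l}\le\ell_{u,l},\qquad\sum_l(\ell_{u,l}-\ell^\circ_{u,l})=1 .
\end{equation}

\begin{lemma}\label{lem:rot}
Draw $(A,y,k)$ from $\QQ$, and let $u$ be a uniformly chosen endpoint of $e(k)$. Up to an error $o(1)$ in total variation, $u$ is full and, given $(u,\cL_u)$, the vector $v_u/\|v_u\|$ is up to sign uniformly distributed on the unit sphere of $\cL_u$.
\end{lemma}

\begin{proof}
The density of $(A,y,u)$ with respect to $\PP(dA)\,dy$ is proportional to $\|v_u\|^2\rho(\Phi(y))$. Let $\mathcal E$ be the event that $u$ is full, $|K\cap N_u|\le2\log D$, (R3) holds, and $|\Phi_j(y)|\le2\log D$ for the constraints at $u$. By Lemmas~\ref{lem:reg} and~\ref{lem:Q}, $\mathcal E$ has probability $1-o(1)$.

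Suppose that $u$ is full, and let $a_1,\dots,a_s$ be its rows. Let $O$ be an orthogonal map of $\cL_u$, extended by the identity on $\cL_u^\perp$. Let $A^O$ be the matrix in which each $a_r$ is replaced by $Oa_r$. Given $y$ and the other rows, this operation preserves $\PP(dA)$ and $\cL_u$.

We claim that it replaces $v_u$ by $\pm Ov_u$. Choose a basis of $\R^K$ whose last $s+1$ vectors span $\cN_u$ and restrict to an orthonormal basis of $\cL_u$. In this basis the matrix in~\eqref{eq:cross} is block triangular. For $\xi$ supported on $N_u$, we get
\[
v_u^T\xi=C\,\det\nolimits_{\cL_u}(Pa_1,\dots,Pa_s,P\xi),
\]
where $P$ projects onto $\cL_u$ and $C$ does not depend on $a_1,\dots,a_s$. Since $P$ and $O$ commute, the claim follows. In particular, $\|v_u\|$ is unchanged.

Next we bound the change in $\rho(\Phi(y))$ on $\mathcal E$, with $y$ fixed. Each $a_r$ changes only in the coordinates $K\cap N_u$, where its norm is at most $\eta\sqrt{2\log D}$ both before and after the rotation. So for $j$ at $u$, the value $\Phi_j(y)=O(\log D)$ changes by $O(\eta\log D)$. For $l\in K\cap N_u$, the value $\Phi_l(y)=(M\clip y)_l$ is $O(\eta\sqrt{\log D})=o(\sigma)$ both before and after. No other coordinate of $\Phi$ changes. Thus $\rho(\Phi(y))$ changes by a factor $1+o(1)$, uniformly in $O$.

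Now draw $O$ from the Haar measure, and leave $A$ unchanged if $u$ is not full. The density of $(A^O,y,u)$ is the average over rotations of the density of $(A,y,u)$. On $\mathcal E$, the two densities agree up to a factor $1+o(1)$. The two laws are therefore within $o(1)$ in total variation, and the rotated law has the stated property whenever $u$ is full.
\end{proof}

\section{Proof of Theorem~\ref{th:deloc}}\label{app:deloc}

\begin{proof}
Part (a) and the bound $\|X_{e(k)}\|\ge|v^k_k|=1$ follow from Lemma~\ref{lem:reg}. It remains to prove~\eqref{eq:main}.

First, we show that $v$ is shared equally among the edges at a typical node. Draw $(A,y,k,u)$ as in Lemma~\ref{lem:rot}. For $e\ni u$, put
\[
\alpha_e=\frac{\|v_e\|^2}{\|v_u\|^2},\qquad\beta_e=\frac1{s+1}\sum_{e(l)=e}\ell_{u,l}.
\]
For a uniform unit vector $\xi$ in dimension $n$ and a matrix $0\preceq B\preceq\mathrm{Id}$, the quantity $\xi^TB\xi$ has mean $\tr B/n$ and variance at most $2\tr B/n^2$. Apply this in $\cL_u$ to the form $\xi\mapsto\|\xi_e\|^2$, whose trace is $(s+1)\beta_e$. Lemma~\ref{lem:rot} gives
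\begin{equation}\label{eq:ab}
\E\,\alpha^T\beta=\E\|\beta\|^2+o(1),\qquad\E\|\alpha\|^2\le\E\|\beta\|^2+2/s+o(1).
\end{equation}

We now compute $\E\beta_{e(k)}$ in two ways. Given $(A,y,u)$, the edge $e(k)$ has law $\alpha$, so $\E\beta_{e(k)}=\E\,\alpha^T\beta$. On the other hand, if $u$ is full, then~\eqref{eq:lev} gives
\[
\beta_{e(k)}\le\frac1s+\frac1s\sum_{e(l)=e(k)}\ell^\circ_{u,l}.
\]
The right-hand side is a bounded function of $(A,y^{[k]},k,u)$. By Lemma~\ref{lem:Q}, we may compute its mean under $\PP$. Under $\PP$, given the instance and $u$, the edge $e(k)$ is uniform among the edges at $u$. Hence $\E\beta_{e(k)}\le1/s+\E[1/\deg u]+o(1)$. Combining this with~\eqref{eq:ab} and $\sum_e\alpha_e=1$,
\begin{equation}\label{eq:equi}
\E\sum_{e\ni u}\Big(\alpha_e-\frac1{\deg u}\Big)^2=\E\|\alpha\|^2-\E\frac1{\deg u}\le\frac3s+o(1).
\end{equation}

Second, we use expansion. Put $f(u)=\mu(u)/\deg u$ and
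\[
T=\sum_{u\in V}\sum_{e\ni u}\big|\tfrac12\mu(e)-f(u)\big| .
\]
Given $(A,y)$, the random node $u$ has law $\mu$, and $\alpha_e=\mu(e)/(2\mu(u))$. So~\eqref{eq:equi} and the Cauchy--Schwarz inequality give $\E T\le2\sqrt{d/s}$ for large $D$. Let $f_0$ be a median of $f$. Applying the expansion property to the level sets of $(f-f_0)_+$ and $(f_0-f)_+$,
\[
h\sum_u|f(u)-f_0|\le\sum_{\{u,u'\}\in E}|f(u)-f(u')|\le T .
\]
Hence $\sum_e|\mu(e)-2f_0|\le(1+d/h)T$. Since $\sum_e\mu(e)=1$, replacing $2f_0$ by $1/|E|$ at most doubles this sum. Therefore
\begin{equation}\label{eq:flat}
\E\sum_e\Big|\mu(e)-\frac1{|E|}\Big|\le\zeta:=4\Big(1+\frac dh\Big)\sqrt{\frac ds}.
\end{equation}

Finally, we normalize by the perturbed subproblem. Let $0<t<1/2$. The sum in~\eqref{eq:flat} exceeds $t$ with probability at most $\zeta/t$. The edges with $\big||E|\mu(e)-1\big|>t$ form an expected fraction at most $\zeta/t$ of $E$, and so have expected $\mu$-mass at most $\zeta/t+\zeta$. As $e(k)$ has conditional law $\mu$,
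\begin{equation}\label{eq:root}
\QQ\big(\big||E|\mu(e(k))-1\big|>t\big)\le\zeta/t+\zeta .
\end{equation}
Outside these two events,
\[
\frac1{|E|}\sum_e\Big|\frac{\mu(e)}{\mu(e(k))}-1\Big|\le\frac{2t}{1-t}\le4t .
\]
In the instance $y^{[k]}$, the ratio $\mu(e)/\mu(e(k))$ equals $\|X_e\|^2/\|X_{e(k)}\|^2$. We may assume $\varepsilon<1$. Take $t=\varepsilon/4$, then $s$ large, then $D$ large, and apply Lemma~\ref{lem:Q}.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}
Call a quantity \emph{negligible} if it can be made arbitrarily small, uniformly over $(d,h)$-expanders, by taking $s$ large and then $D$ large. For an instance and $k\notin J$, let $\mu^k_l=(v^k_l)^2/\|v^k\|^2$. For $k\in J$, put $\mu^k=0$.

First, we show that two independent columns of the Jacobian overlap at the level of single variables. Define two vectors indexed by the pairs $(u,l)$ with $l\in N_u$:
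\[
\psi^k_{u,l}=\sqrt{\mu^k_l/2},\qquad
\bar\psi_{u,l}=\sqrt{\bar\mu(u)\,\ell^\circ_{u,l}/s},\qquad\text{where }\bar\mu(u)=\frac{\deg u}{2|E|}.
\]
Both have norm at most $1$, and $\bar\psi$ depends only on the instance. For the instance $y^{[k]}$ under $\QQ$,
\[
\langle\psi^k,\bar\psi\rangle=\sum_{u:\,v_u\neq0}\sqrt{\mu(u)\bar\mu(u)}\;Z_u,\qquad
Z_u=\sum_{l\in N_u}\frac{|v_l|}{\|v_u\|}\sqrt{\frac{\ell^\circ_{u,l}}s}\in[0,1].
\]
By~\eqref{eq:flat}, replacing $\sqrt{\mu(u)\bar\mu(u)}$ by $\mu(u)$ changes the mean by at most $\zeta$. If $u$ is full, then by~\eqref{eq:lev} and the Cauchy--Schwarz inequality, replacing $\ell^\circ$ by $\ell$ changes $Z_u$ by at most $s^{-1/2}$. The resulting expression no longer involves $k$, and Lemma~\ref{lem:rot} applies to it. A uniform unit vector $\xi\in\cL_u$ satisfies $\E|\xi_l|\ge\sqrt{2\ell_{u,l}/(\pi(s+1))}$, and $\sum_l\ell_{u,l}=s+1$. Hence $\E\langle\psi^k,\bar\psi\rangle\ge\sqrt{2/\pi}$ up to a negligible error. By Lemma~\ref{lem:Q}, the same holds under $\PP$.

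Let $k,k'$ be independent uniform variables. For a fixed instance,
\[
\E_{k,k'}\sum_l\sqrt{\mu^k_l\mu^{k'}_l}=\|\E_k\psi^k\|^2\ge\big(\E_k\langle\psi^k,\bar\psi\rangle\big)^2 .
\]
By Jensen's inequality, the mean over instances is at least $2/\pi$ up to a negligible error, and so exceeds $0.63$. Put $S=\{l:\mu_l^k\ge\mu_l^{k'}/100\}$. Splitting the sum over $S^c$ and $S$ shows that it is at most $0.1+\sqrt{\mu^{k'}(S)}$. Therefore
\begin{equation}\label{eq:overlap}
\E\,\mu^{k'}(S)\ge0.53^2>0.28 .
\end{equation}

Second, we construct two instances that the algorithm rarely distinguishes. Draw $(A,y)$ from $\QQ$, draw $k'$ and $l$ independently from $\mu$, and draw $k$ uniformly. Put $y^1=y^{[k']}$ and $y^2=y^{[l]}$. By Lemma~\ref{lem:Q}, each of $(A,y^1,k)$ and $(A,y^2,k)$ is within $o(1)$ of $\PP$. Moreover, $(A,y^1,k,k',l)$ is within $o(1)$ of the following law: an instance drawn from $\PP$, two independent uniform variables $k$ and $k'$, and a variable $l$ drawn from $\mu^{k'}$. Below, $v^k,v^{k'},\mu^k,\mu^{k'}$ refer to the first instance.

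The vectors $y^1$ and $y^2$ agree outside $\{k',l\}$. The two instances therefore reveal the same data and the same solution at every node other than the endpoints of $e(k')$ and $e(l)$. Run the algorithm on both with the same random bits. On the first instance, the inspected nodes meet at most $\nu/200\le|E|/100$ edges. The edge $e(k')$ is uniform and independent of this run, and by~\eqref{eq:flat} the same is true of $e(l)$, both up to negligible errors. So the two outputs differ with probability at most $0.02$ plus a negligible term.

Third, we compare the correct answers $X^1$ and $X^2$. Write $e=e(k)$. With probability $1-o(1)$ we have $k\notin K$. Then $X^1=x_k^\star v^k_e$. The vector $v^k-(v^k_l/v^{k'}_l)v^{k'}$ is annihilated by the rows in $I$, is supported on $(K\setminus\{l\})\cup\{k\}$, and equals $1$ at $k$. It is therefore the vector~\eqref{eq:vk} of the second instance, and
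\[
\frac{\|X^1-X^2\|}{\|X^1\|}=\frac{|v^k_l|}{|v^{k'}_l|}\cdot\frac{\|v^{k'}_e\|}{\|v^k_e\|}
=\sqrt{\frac{\mu^k_l}{\mu^{k'}_l}}\ \sqrt{\frac{\mu^{k'}(e)}{\mu^k(e)}} .
\]
By~\eqref{eq:overlap}, the first square root is at least $0.1$ with probability at least $0.28-o(1)$. By~\eqref{eq:flat} and~\eqref{eq:root}, the second is at least $0.9$ outside an event of negligible probability.

Thus, with probability at least $1/4$, the outputs coincide while $\|X^1-X^2\|\ge0.09\|X^1\|>0$. If a single output had relative error at most $1/25$ for both answers, we would have $\|X^2\|\le\frac{26}{24}\|X^1\|$, and then $\|X^1-X^2\|\le\|X^1\|/12<0.09\|X^1\|$. So on this event the algorithm fails on at least one of the two instances. Its failure probability under $\PP$ is at least $1/8-o(1)\ge1/10$.
\end{proof}

\section{Proof of Theorem~\ref{th:res}}\label{app:res}

\begin{proof}
If $j$ and $k$ lie in different components of $\G$, the derivative is zero. Otherwise, Lemma~\ref{lem:law} and Cramer's rule give
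\begin{equation}\label{eq:cramer}
\E|G_{kj}|=\sum_{I\ni j,\ J\ni k,\ |I|=|J|}|\det A_{IJ}|\,|\det A_{I\setminus j,J\setminus k}|\,W(I\cup J).
\end{equation}

Let $\phi$ be a function on the nodes of $\G$ whose differences $t_{j'l}=\phi_{j'}-\phi_l$ along edges are at most $1$ in absolute value. Let $\mathcal D=\sum t_{j'l}^2$, summed over the edges. Define two deformed matrices by $A^\pm_{j'l}=e^{\pm t_{j'l}}A_{j'l}$. They are obtained from $A$ by scaling rows and columns, so
\begin{equation}\label{eq:gauge}
|\det A_{IJ}|\,|\det A_{I\setminus j,J\setminus k}|
=e^{\phi_j-\phi_k}\,|\det A^-_{IJ}|\,|\det A^+_{I\setminus j,J\setminus k}| .
\end{equation}

We next compare the weights. Let $T_i$ be the sum of $t^2$ over the edges at $i$, so that $\sum_iT_i=2\mathcal D$. For $|t|\le1$ we have $\cosh t-1\le t^2$ and $\sinh^2t\le2t^2$. The normal maps of $A^\pm$ therefore satisfy
\[
\Phi_i^\pm(y)=\Phi_i(y)+a_i\pm r_i,\qquad|a_i|\le T_i,\qquad r_i^2\le2\Delta T_i .
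\]
Let $\rho_i$ have mean $\bar w_i$ and variance $\sigma_i^2$. Let $\tilde\rho_i$ be the Gaussian density with the same mean and with variance $(1+T_i)\sigma_i^2$. With $\xi=\Phi_i(y)-\bar w_i$, the Cauchy--Schwarz inequality gives $(\xi+a_i)^2\le(1+T_i)(\xi^2+T_i)$. Hence
\begin{align*}
\sqrt{\tilde\rho_i(\Phi_i^+(y))\,\tilde\rho_i(\Phi_i^-(y))}
&=\frac1{\sqrt{2\pi(1+T_i)}\,\sigma_i}\exp\Big(-\frac{(\xi+a_i)^2+r_i^2}{2(1+T_i)\sigma_i^2}\Big)\\
&\ge\rho_i(\Phi_i(y))\exp\Big(-\frac{T_i}2-\frac{(1+2\Delta)T_i}{2\sigma^2}\Big)
\ \ge\ \rho_i(\Phi_i(y))\,e^{-2\Delta T_i/\sigma^2}.
\end{align*}
Let $W^\pm$ be the weights of the problem with matrix $A^\pm$ and data density $\tilde\rho$. Multiplying over $i$, integrating, and applying the Cauchy--Schwarz inequality gives
\[
W(F)\le e^{4\Delta\mathcal D/\sigma^2}\sqrt{W^+(F)W^-(F)} .
\]

Insert this bound and~\eqref{eq:gauge} into~\eqref{eq:cramer}, and apply the Cauchy--Schwarz inequality to the sum:
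\[
\E|G_{kj}|\le e^{\phi_j-\phi_k+4\Delta\mathcal D/\sigma^2}
\Big(\sum_F\det(M^-_F)W^-(F)\Big)^{1/2}
\Big(\sum_{F\ni j,k}\det(M^+_{F\setminus\{j,k\}})W^+(F)\Big)^{1/2}.
\]
Both deformed problems satisfy Assumption~\ref{A1}. The first sum equals $1$ by Lemma~\ref{lem:law}, and the second is at most $\kappa^2\le\sigma^{-2}$ by Lemma~\ref{lem:wegner}.

Finally, let $\phi$ be $\sigma^2/(8\Delta)$ times the voltage of a unit current from $k$ to $j$. That voltage has total drop $R(j,k)$, energy $R(j,k)$, and a drop of at most $1$ across each edge~\cite{LP}. The exponent is then
\[
-\frac{\sigma^2R(j,k)}{8\Delta}+\frac{\sigma^2R(j,k)}{16\Delta}=-\frac{\sigma^2R(j,k)}{16\Delta}.\qedhere
\]
\end{proof}

\end{document}
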